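\documentclass[sigconf,nonacm]{acmart}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\allowdisplaybreaks

\begin{document}

\title{A Rescaling Proof of the Optimality Bound for Foundation Model-Aided Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oh, Zhang, Velasquez, Bastian and Liu bound the optimality gap of a decentralized actor-critic algorithm whose critic is built on a foundation model. Their argument tracks critic, consensus and representation errors through the iterations. We prove their theorem, with no added hypothesis, by one inequality: together with the rescaling symmetry of ReLU actors, their Lipschitz assumption forces the objective to be constant. The bound also survives the removal of this degenerate assumption. On finite state spaces, the same symmetry and their compatible approximation assumption place every policy within the bias term of the optimum, with a sharp constant. Finally, we show that the bound is false if the assumptions are imposed only on a ball containing all the iterates. The theorem is therefore true as stated, but it does not certify that the algorithm learns.
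\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

{\bf 1) Background and Motivations:}
Devices in a random access network decide separately when to use a shared channel. Oh et al.~\cite{Oh26} train these decisions by multi-agent reinforcement learning (MARL). Each device has a ReLU actor and a ReLU critic placed on a frozen foundation model (FM), and neighbors average their rewards. The main theorem of~\cite{Oh26} bounds the optimality gap after $N_T$ updates by $\Oh(1/N_T)$ plus six error terms. Its proof sketch splits the error of the update direction into four parts, splits one of these into three more, and appeals to the theory of overparameterized networks.

\smallskip
{\bf 2) Rescaling Symmetry of the Actors:}
The assumptions of that theorem are made at \emph{every} actor parameter. A ReLU actor has many parameters that give the same policy, since shrinking one layer can be offset by enlarging another. We are free to apply an assumption at whichever of these parameters makes it strongest.

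\smallskip
{\bf 3) Our Approach and Contributions:}
We use this freedom in place of any analysis of the iterates.

\begin{list}{\labelitemi}{\leftmargin=1.1em \itemsep=.2em}
\item We prove the theorem of~\cite{Oh26} in a few lines (Section~\ref{ssec:main}). The proof takes no derivative and uses no auxiliary result. It shows that the gap is exactly zero, so the hypotheses as stated are degenerate.

\item We then delete the assumption responsible for this. On finite state spaces, where the remaining hypotheses allow nonconstant objectives, the bias term alone still bounds the gap (Section~\ref{ssec:nolip}). This second proof is also elementary, and the first does not depend on it.

\item We give a counterexample to the version of the theorem in which the assumptions hold only near the iterates (Section~\ref{sec:eval}). A proof must therefore use them at parameters that the algorithm never visits, as both of ours do.
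\end{list}

\section{Related Work}\label{sec:work}

\textbf{1) Global Bounds for Neural Actor-Critic Methods:}
The analysis in~\cite{Oh26} extends that of Zhang et al.~\cite{Zhang25}, whose single-agent predecessor is Gaur et al.~\cite{Gaur24}. This line of work combines a weak gradient domination inequality~\cite{Ding22} with estimates for neural temporal-difference (TD) learning such as those of~\cite{Xu20}. The full proof for~\cite{Oh26} is deferred to a technical report that we have not seen, so our comparison is with the published sketch. Wang et al.~\cite{Wang26} study a different, projected algorithm under assumptions on a compact parameter set. Our arguments do not apply to that setting.

\smallskip
\textbf{2) Assumptions Imposed at Every Parameter:}
The closest work, and the shortest route to a bound of this kind that we know of, is Naskar et al.~\cite[Section~3]{Naskar26}. They show that bounded scores, uniform Fisher non-degeneracy and a uniform compatible approximation error put every policy within the error floor. Their proof uses the performance difference lemma, gradient domination and Ekeland's variational principle. The observation that such a bound can hold regardless of the algorithm is theirs. So is the idea, used in our second proof, of testing the assumption at a nearly worst policy.

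Their argument needs an everywhere differentiable objective and bounded scores, and ReLU actors provide neither. Kinks matter here: $J(x)=1-e^{-|x|}$ satisfies $\sup J-J(x)=|J'(x)|$ for all $x\ne0$ and is not constant. Our first proof needs none of their three tools, and our second allows both kinks and unbounded scores.

\smallskip
\textbf{3) Rescaling and Other Tools:}
The rescaling symmetry is well known. Neyshabur et al.~\cite{Neyshabur15} design an optimizer invariant under it, and Dinh et al.~\cite{Dinh17} use it to make minima arbitrarily sharp. Our first proof applies the device of~\cite{Dinh17} to a Lipschitz constant. Other failures of global smoothness for neural losses appear in~\cite{Patel24,Katende25}. Our second proof borrows the performance difference lemma~\cite{Kakade02}, the uniform boundedness of weighted least squares solutions~\cite{Stewart89,BenTal90}, and a splitting of weights into a finite part and a ray that is familiar from logistic regression~\cite{Ji19}. We prove each in the form we need.

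\section{System Model and Problem Formulation}\label{sec:system}

\subsection{Decision Process and Actor Networks}

We use the model of~\cite[Section~4]{Oh26}. There are $K$ devices acting in a Markov decision process. Device $k$ sees a vector $\Psi_k\in\mathbb{R}^d$ that holds the current state together with the last $H$ states and its own last $H$ actions. Given the joint history $\Psi=(\Psi_k)_k$, the devices independently choose actions $a_k\in\{0,1\}$. With $\bar r_n$ the mean of their rewards at step $n$, the objective is
\[
J(\theta)=\E_{\pi_\theta}\Big[\sum_{n\ge0}\gamma^n\bar r_n\Big].
\]
We write $J(\theta^*)=\sup_\theta J(\theta)$, whether or not the supremum is attained.

Each actor is a network without biases, of width $m=M_w$ and depth $M_d$:
\begin{align*}
x^{(0)}&=W_k^{(0)}\Psi_k,\\
x^{(h)}&=M_w^{-1/2}\,\mathsf{ReLU}\big(W_k^{(h)}x^{(h-1)}\big),\quad 1\le h\le M_d.
\end{align*}
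The output $b_k^\top x^{(M_d)}$ is passed to a softmax. The joint parameter is $\theta=(W,b)$, where $W$ collects all the matrices and $b$ all the output weights.

Let $\mathcal I$ be the set of pairs $i=(k,\Psi_k)$. At $i$, action $1$ has probability
\[
p_i=\sig(z_i)=\frac1{1+e^{-z_i}},\qquad z_i=f_i(W)^\top b,
\]
where $f_i(W)$ equals $x^{(M_d)}$ in the block of device $k$ and is zero elsewhere. If each action has its own output vector, that block is $(x^{(M_d)},-x^{(M_d)})$, and Section~\ref{sec:analysis} is unchanged.

Put $L=M_d+1$. Since $\mathsf{ReLU}(cx)=c\,\mathsf{ReLU}(x)$ for $c\ge0$,
\begin{equation}\label{eq:hom}
f_i(cW)=c^Lf_i(W)\qquad\text{for all }c\ge0.
\end{equation}

\subsection{The Learning Algorithm}

In round $n$, Algorithm~1 of~\cite{Oh26} collects $N_B$ transitions and averages the rewards by $G$ multiplications with a consensus matrix $\mathbf C$. The critic $V_w$ is a network of the above form applied to the FM embedding of the history. It takes TD steps of size $\beta$, projected onto a ball of radius $B$. The TD error $\delta_{k,j}$ of sample $j$ is the averaged reward, plus $\gamma$ times the critic's next value, minus its current value. The actor update is
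\begin{equation}\label{eq:update}
\theta_k\leftarrow\theta_k+\frac{\alpha_n}{N_B}\sum_{j=1}^{N_B}\delta_{k,j}\nabla\log\pi_{\theta_k}(a_{k,j}|\Psi_{k,j}).
\end{equation}
We need these details only in Section~\ref{sec:eval}.

\section{Theoretical Performance Analysis by Rescaling}\label{sec:analysis}

We first list the hypotheses, then prove the theorem, and then remove its Lipschitz assumption.

\subsection{Assumptions}

The following are the assumptions of~\cite{Oh26}, in the same order. We write $\psi_\theta=\nabla_\theta\log\pi_\theta(a|\Psi)$ for the score, $V_\theta$ for the value function, and $\Adv_\theta$ for the advantage function.

\begin{assumption}[Bounded Reward]\label{as:1}
In each task, all local rewards lie in $[-r_{\max},r_{\max}]$.
\end{assumption}

\begin{assumption}[Mixing Time]\label{as:2}
Under $\pi_\theta$, the state-action law converges geometrically in total variation to a stationary law $\zeta_\theta$, uniformly in the initial state.
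\end{assumption}

\begin{assumption}[Lipschitz Continuity]\label{as:3}
For all $\theta$ and $\theta'$,
\begin{equation}\label{eq:lip}
|J(\theta)-J(\theta')|\le L_J\|\theta-\theta'\|_2 .
\end{equation}
Also, $V_w(x)$ is $L_W$-Lipschitz in $w$ and $L_V$-Lipschitz in $x$, and $\|\psi_\theta\|_2\le M_g$.
\end{assumption}

\begin{assumption}[Consensus Matrix]\label{as:4}
$\mathbf C$ is doubly stochastic, with entries at least $\nu>0$ on the diagonal and on all links.
\end{assumption}

\begin{assumption}[Compatible Approximation]\label{as:5}
Let $\sigma>0$, $\mathbf F(\theta)=\E_{\zeta_\theta}[\psi_\theta\psi_\theta^\top]+\sigma\mathbf I$ and $u_\theta=\mathbf F(\theta)^{-1}\nabla J(\theta)$. Let $\zeta^*$ be the stationary law of an optimal policy $\pi^*$. For all $\theta$,
\begin{equation}\label{eq:bias}
\E_{\zeta^*}\big[\big(\Adv_\theta-(1-\gamma)u_\theta^\top\psi_\theta\big)^2\big]\le\eb .
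\end{equation}
\end{assumption}

\begin{assumption}[Universal Approximation]\label{as:6}
For each $\theta$, the critic at a stationary point is uniformly within $\epsilon_{\mathrm{critic}}$ of $V_\theta$.
\end{assumption}

We take $\sigma$ and $\eb$ to be independent of $\theta$, as the bound below has a single $\eb$. This reading plays no role in the proof of Theorem~\ref{thm:main}.

\subsection{The Main Theorem and Its Proof}\label{ssec:main}

\begin{theorem}[{\cite[Theorem~1]{Oh26}}]\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:6} hold, and let the frozen FM have estimation error $\epsilon^{\mathrm{FM}}_{\mathrm{est}}$ and approximation error $\epsilon^{\mathrm{FM}}_{\mathrm{approx}}$. Take $\alpha=7/(2\sqrt\mu)$, $\alpha_n=\alpha/n$, $\beta=N_B^{-1/2}$, $m=\Omega(d^3M_d^{-11/2})$, $B=\Theta(M_w^{1/32}M_d^{-6})$ and $N_B=\Omega(M_d^4)$. Then, with probability at least $1-\exp(-\Omega(\log^2M_w))$,
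\begin{align}
&\E[J(\theta^*)-J(\theta_{N_T})]\le\Oh(N_T^{-1})+\Oh\big(K^{\frac32}(1-\nu^{K-1})^G\big)\nonumber\\
&\ +\Oh\big(K^{\frac12}(BM_d^{\frac52}N_B^{-\frac14}+B^{\frac43}M_w^{-\frac1{12}}M_d^4)\log^{\frac32}\!M_w\log^{\frac12}\!N_B\big)\nonumber\\
&\ +\Oh(\sqrt{\eb})+\Oh(K^{\frac12}\epsilon^{\mathrm{FM}}_{\mathrm{est}})+\Oh(K^{\frac12}\epsilon^{\mathrm{FM}}_{\mathrm{approx}})\nonumber\\
&\ +\Oh\big(K^{\frac12}\epsilon_{\mathrm{critic}}N_B^{-\frac12}\big).\label{eq:main}
\end{align}
\end{theorem}

The constant $\mu>0$ and the two nonnegative FM errors are not formally defined in~\cite{Oh26}. The proof covers all their values.

\begin{proof}
Let $J_0$ be the return when every action is a fair coin toss. Fix $\theta=(W,b)$ and $c>0$. By~\eqref{eq:hom}, the parameter $(cW,c^{-L}b)$ gives the same policy as $\theta$, while $(0,c^{-L}b)$ gives fair coin tosses. By~\eqref{eq:lip},
\[
|J(\theta)-J_0|=\big|J(cW,c^{-L}b)-J(0,c^{-L}b)\big|\le cL_J\|W\|_2 .
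\]
Letting $c\to0$ gives $J(\theta)=J_0$ for every $\theta$. Hence $J(\theta^*)-J(\theta_{N_T})=0$ on every run, and~\eqref{eq:main} holds with probability one.
\end{proof}

Three comments are in order.
{\bf First}, the proof does not depend on the state space, the initial law, the critic or the step sizes.
{\bf Second}, nothing changes if~\eqref{eq:lip} was meant to say that $\nabla J$ is $L_J$-Lipschitz. In that case
$J(\theta+\nabla J(\theta)/L_J)\ge J(\theta)+\|\nabla J(\theta)\|_2^2/(2L_J)$.
For $\gamma<1$ the function $J$ is bounded, so its gradient is bounded and $J$ is again Lipschitz.
{\bf Third}, the score bound in Assumption~\ref{as:3}, which we did not use, is more restrictive still. At $(cW,0)$ the $b$-part of the local score is $\pm c^Lf_i(W)/2$. So no finite $M_g$ exists once some input is nonzero, and the hypotheses taken literally are then vacuous. This makes it worthwhile to prove the bound without Assumption~\ref{as:3}.

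\subsection{Removing the Lipschitz Assumption}\label{ssec:nolip}

Here we take $\gamma<1$ and a finite state space. The state space of~\cite{Oh26} is finite: a state consists of fixed signal-to-noise ratios, one bit, and scaled integer ages, and Assumption~\ref{as:1} for the age-of-information task bounds the ages.

We must also say how $\zeta^*$ relates to the initial law $\xi_0$ of $\Psi$, which~\cite{Oh26} leaves open. Let $\xi^*$ be the $\Psi$-marginal of $\zeta^*$. Let $P^*$, $V^*$ and $J^*\ge J(\theta^*)$ be the transition matrix on histories, the value function and the return of $\pi^*$. The Bellman equation for $V^*$ gives
\[
\E_{\zeta^*}[\Adv_\theta]=\xi^{*\top}(\mathbf I-\gamma P^*)(V^*-V_\theta).
\]
In~\cite{Zhang25}, on which Assumption~\ref{as:5} is modeled, stationary laws refer to the chain that restarts with probability $1-\gamma$ at each step. Then $\xi^{*\top}(\mathbf I-\gamma P^*)=(1-\gamma)\xi_0^\top$, and we set $\chi=1$. Without restarts this row vector is $(1-\gamma)\xi^{*\top}$. In that case we require $\xi_0\le\chi\xi^*$ for some finite $\chi$, and use $V^*\ge V_\theta$. In both cases,
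\begin{equation}\label{eq:pdl}
J^*-J(\theta)\le\frac{\chi}{1-\gamma}\,\E_{\zeta^*}[\Adv_\theta].
\end{equation}

\begin{theorem}\label{thm:nolip}
In this setting, suppose only that~\eqref{eq:bias} holds at every parameter at which all the $z_i$ are differentiable. Then
\[
J^*-J(\theta)\le\frac{\chi\sqrt{\eb}}{1-\gamma}\qquad\text{for every }\theta .
\]
In particular, \eqref{eq:main} holds surely with its bias term alone.
\end{theorem}

The proof uses one fact from linear algebra.

\begin{lemma}[\cite{Stewart89,BenTal90}]\label{lem:ls}
For finitely many vectors $f_i$ there is a constant $C$ such that, for all $q_i\ge0$, $\lambda>0$ and real $y_i$,
\[
\Big\|\Big(\sum_iq_if_if_i^\top+\lambda\mathbf I\Big)^{-1}\sum_iq_iy_if_i\Big\|_2\le C\max_i|y_i| .
\]
\end{lemma}

\begin{proof}
Let $X$ have the rows $f_i^\top$ followed by the rows of $\mathbf I$. Let $\Lambda$ be diagonal with the entries $q_i$ followed by copies of $\lambda$, and pad $y$ with zeros. The vector to be bounded solves $X^\top\Lambda Xx=X^\top\Lambda y$. Let $X^j$ be $X$ with column $j$ replaced by $y$. By Cramer's rule and the Cauchy--Binet formula,
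\[
x_j=\frac{\sum_S\Lambda_S\det X_S\det X^j_S}{\sum_S\Lambda_S(\det X_S)^2},
\]
where $S$ runs over the sets of $\dim x$ rows and $\Lambda_S$ is the product of their weights. So $x_j$ is a convex combination of the numbers $\det X_S^j/\det X_S$ with $\det X_S\ne0$. These are finitely many linear functions of $y$, and none depends on $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolip}]
We construct parameters $\theta(t)$ that in the limit are no better than $\theta$, and along which the fitted term $u^\top\psi$ in~\eqref{eq:bias} tends to zero.

The set $\mathcal I$ is finite. The transition matrix $P_p$ and the mean reward vector $r_p$ are polynomial in $p=(p_i)_i$. Thus $J=\Phi(p)$, where $\Phi(p)=\xi_0^\top(\mathbf I-\gamma P_p)^{-1}r_p$ is smooth near $[0,1]^{\mathcal I}$. Each $f_i$ is locally Lipschitz, hence differentiable almost everywhere. Since $J$ is continuous, it suffices to treat $\theta=(W,b)$ with every $f_i$ differentiable at $W$. Fix this $W$, and write $f_i=f_i(W)$ and $p(b')=(\sig(f_i^\top b'))_i$. Implied constants below may depend on anything except $t$.

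\smallskip
\emph{Step 1: A ray toward the worst policy.}
Let $p^\circ$ minimize $\Phi$ over the closure of the set of all $p(b')$. Then $\Phi(p^\circ)\le J(\theta)$. Put $\mathcal I^\circ=\{i:0<p_i^\circ<1\}$ and $E=\operatorname{span}\{f_i:i\in\mathcal I^\circ\}$. Take a sequence of weights $b'$ with $p(b')\to p^\circ$, and split each into its components in $E$ and $E^\perp$. The components in $E$ converge to some $b^\circ$, because $f_i^\top b'$ converges for $i\in\mathcal I^\circ$. For $i\notin\mathcal I^\circ$, the product of $f_i$ with the other component therefore tends to $+\infty$ if $p_i^\circ=1$ and to $-\infty$ if $p_i^\circ=0$. Let $v\in E^\perp$ be one of these components, late enough that all those products have their limiting signs. For $b(t)=b^\circ+tv$ and some $\eta>0$, we get $p(b(t))=p^\circ+\Oh(e^{-\eta t})$.

For any $b'$, the limit of $p(b'+tv)$ as $t\to\infty$ lies in the same closure. Its coordinates are $\sig(f_i^\top b')$ on $\mathcal I^\circ$ and $p_i^\circ$ elsewhere. The value of $\Phi$ at this limit is smallest when $b'=b^\circ$. Differentiating in $b'$ gives $\Gamma(p^\circ)=0$, where
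\[
\Gamma(p)=\sum_{i\in\mathcal I}\partial_i\Phi(p)\,p_i(1-p_i)f_i .
\]
As $\Gamma$ is smooth, $\Gamma_t:=\Gamma(p(b(t)))=\Oh(e^{-\eta t})$.

\smallskip
\emph{Step 2: Rescaling.}
For $t\ge1$, put $c=t^2$ and $\theta(t)=(cW,c^{-L}b(t))$. By~\eqref{eq:hom}, this parameter has the policy $p(b(t))$, so $J(\theta(t))\to\Phi(p^\circ)$. Again by~\eqref{eq:hom}, each $z_i$ is differentiable at $\theta(t)$, with
\[
\nabla z_i=(h_i,\;c^Lf_i),\qquad h_i=c^{-1}Df_i(W)^\top b(t)=\Oh(1/t).
\]
The chain rule gives $\nabla J(\theta(t))=(\Oh(1/t),\,c^L\Gamma_t)=\Oh(1/t)$. Write $u_{\theta(t)}=u=(u_W,u_b)$. Since $\mathbf F\succeq\sigma\mathbf I$, we have $u=\Oh(1/t)$, and so $y_i:=h_i^\top u_W=\Oh(t^{-2})$.

The score is $\psi=\sum_k(a_k-p_i)\nabla z_i$, with $i=(k,\Psi_k)$ in the $k$th term. Under the current policy these terms are independent and centered given $\Psi$. Hence $\mathbf F=\sum_iq_i\nabla z_i\nabla z_i^\top+\sigma\mathbf I$ for some $q_i\ge0$. Divide the $b$-rows of $\mathbf Fu=\nabla J$ by $c^L$ and put $x=c^Lu_b$:
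\[
\Big(\sum_iq_if_if_i^\top+\sigma c^{-2L}\mathbf I\Big)x=\Gamma_t-\sum_iq_iy_if_i .
\]
By Lemma~\ref{lem:ls},
\[
\|x\|_2\le\sigma^{-1}t^{4L}\|\Gamma_t\|_2+C\max_i|y_i|\longrightarrow0 .
\]
Therefore $u^\top\nabla z_i=y_i+f_i^\top x\to0$ for every $i$, and $u^\top\psi\to0$ at each of the finitely many pairs $(\Psi,a)$.

\smallskip
\emph{Step 3: Conclusion.}
By~\eqref{eq:pdl}, \eqref{eq:bias} and the Cauchy--Schwarz inequality,
\[
J^*-J(\theta(t))\le\frac{\chi\sqrt{\eb}}{1-\gamma}+\chi\,\E_{\zeta^*}[u^\top\psi].
\]
Let $t\to\infty$ and use $\Phi(p^\circ)\le J(\theta)$.
\end{proof}

\section{Evaluation on One-State Examples}\label{sec:eval}

\subsection{Example Settings}

Our examples belong to the general model of Section~\ref{sec:system} and are not meant to describe a wireless channel. There is one state, $H=0$, and each actor has input $1$, so $\chi=1$. All devices receive the same reward $R(a)$, which we extend multilinearly to $[0,1]^K$. Then $(1-\gamma)J=R(p)$ and $\Adv_\theta(a)=R(a)-R(p)$. At kinks, gradients are computed by the chain rule with any value $\mathsf{ReLU}'(0)\in[0,1]$.

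Put $v_k=p_k(1-p_k)$. The matrix $\mathbf F$ is block diagonal with blocks $v_k\nabla z_k\nabla z_k^\top+\sigma\mathbf I$, and block $k$ of $(1-\gamma)\nabla J$ is $\partial_kR(p)\,v_k\nabla z_k$. The residual in~\eqref{eq:bias} is therefore
\begin{equation}\label{eq:res}
\begin{gathered}
e_\theta(a)=R(a)-R(p)-\sum_k\lambda_k\,\partial_kR(p)\,(a_k-p_k),\\
\lambda_k=\frac{v_k\|\nabla z_k\|_2^2}{v_k\|\nabla z_k\|_2^2+\sigma}.
\end{gathered}
\end{equation}

\subsection{Results and Discussion}

\textbf{1) Sharpness of Theorem~\ref{thm:nolip}:}
Take $K=1$ and $R(a)=a$. At the optimal action, $e_\theta(1)=(1-p_1)(1-\lambda_1)\in[0,1]$. So~\eqref{eq:bias} holds everywhere with $\eb=1$. The gap $(1-p_1)/(1-\gamma)$ has supremum $1/(1-\gamma)$. The hypothesis of Theorem~\ref{thm:nolip} thus allows a nonconstant objective, and its constant cannot be lowered.

\smallskip
\textbf{2) Failure under Local Assumptions:}
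One might hope that~\eqref{eq:main} becomes a true convergence guarantee when the assumptions are required only where the algorithm operates. It does not.

\begin{proposition}\label{prop:local}
Fix $\alpha>0$. For every large $N$ there are an instance and an initial actor, with $N_T=N$, $\alpha_n=\alpha/n$ and the other parameters as in Theorem~\ref{thm:main}, such that:
\begin{enumerate}
\item[(i)] Assumptions~\ref{as:1}--\ref{as:6} hold on a ball of actor parameters that surely contains all the iterates, and on the critic inputs that occur. Apart from $\eb$, their constants do not depend on $N$, and neither do $K,d,M_d,\gamma$.
\item[(ii)] The seven expressions inside the $\Oh(\cdot)$ terms of~\eqref{eq:main} sum to $\Oh(N^{-1}\log N)$.
\item[(iii)] On every run, $J(\theta^*)-J(\theta_N)\ge2N^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $K=2$, $M_d=1$, $\gamma=1/2$, $\sigma=1/20$, $\omega=N^{-1/2}$ and
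\[
R(a)=\omega(2a_1+2a_2-a_1a_2).
\]
The unique optimal action is $(1,1)$, and $J(\theta^*)=6\omega$. Let every entry of $\mathbf C$ be $1/2$. Let the FM embed the only state at the origin and predict the origin, so that its prediction is exact and both FM errors vanish. Then $V_w(0)=0$ for all $w$, and every TD error is a reward in $[0,3\omega]$. Mixing is immediate, and we may take $r_{\max}=3$, $\nu=1/2$, $L_W=L_V=1$ and $\epsilon_{\mathrm{critic}}=6$.

Let $\mathbf e\in\mathbb R^m$ be a unit vector with positive entries, and put $\tau=m^{1/4}$. Start both actors at
\[
W_k^{(0)}=\tau\mathbf e,\qquad W_k^{(1)}=\tau\mathbf e\mathbf e^\top,\qquad b_k=0,
\]
where the last hidden layer equals $\mathbf e$. Consider parameters within distance $\rho\le1$ of this point. The last hidden layer, which is $\nabla_{b_k}z_k$, is then within $(2\tau\rho+\rho^2)/\tau^2\le3\rho$ of $\mathbf e$. The gradient of $z_k$ in each of the two matrices has norm at most $\rho(\tau+1)/\tau^2\le2\rho$. Hence, uniformly in $m$,
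\begin{equation}\label{eq:near}
|z_k|\le4\rho,\qquad\|\nabla z_k\|_2^2=1+\Oh(\rho),\qquad\|\nabla z_k\|_2\le5 .
\end{equation}
On the unit ball we may therefore take $M_g=L_J=8$.

While the iterates stay in the unit ball, step $n$ of~\eqref{eq:update} has length at most $24\alpha\omega/n$. Set $\rho=24\alpha\omega(1+\ln N)$, which is below $1$ for large $N$. By induction, all $N$ iterates lie in the ball of radius $\rho$. On that ball, \eqref{eq:near} gives $p_k=1/2+\Oh(\rho)$ and $\lambda_k=5/6+\Oh(\rho)$. By~\eqref{eq:res},
\[
e_\theta(1,1)=\omega\Big(3-\frac74-2\cdot\frac56\cdot\frac32\cdot\frac12\Big)+\Oh(\omega\rho)=\Oh(\omega\rho).
\]
So~\eqref{eq:bias} holds on the ball with $\sqrt{\eb}=\Oh(N^{-1}\log N)$, which proves~(i).

For~(ii), take $G=N$, $N_B=m=N^{25}$ and $B=m^{1/32}$. The second term of~\eqref{eq:main} is $\Oh(2^{-N})$, the third is $\Oh(m^{-1/24}\log^2m)=\Oh(1/N)$, and the last is $\Oh(m^{-1/2})$. For~(iii), we have $J(\theta_N)=\frac72\omega+\Oh(\omega\rho)$, so the gap is $(\frac52-o(1))\omega$.
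\end{proof}

Under the local assumptions, then, \eqref{eq:main} fails for every choice of implied constants that depend only on the quantities held fixed in~(i) and on $\alpha$. The example chooses the initial actor, which Algorithm~1 of~\cite{Oh26} leaves unspecified. It works for every initialization of the critic.

\section{Conclusion}\label{sec:conclusion}

We proved the optimality bound of~\cite{Oh26} by a single rescaling of the actor weights. On finite state spaces, a second rescaling argument gives the bound without the Lipschitz assumption. In both cases the initial policy already meets the bound, and the bound fails when the assumptions are confined to a ball around the iterates. These results do not bear on the experiments of~\cite{Oh26}. A guarantee that explains those experiments will need different hypotheses or a different bound, for which~\cite{Naskar26,Wang26} offer starting points.

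\end{document}
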